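# Sharp constants for row-wise estimation of network edge probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neighborhood smoothing estimates every row of the edge probability matrix of a piecewise Lipschitz graphon with mean squared error of order $(\log n/n)^{1/2}$. We determine how small the largest row error can be, including the leading constant. The minimax risk is asymptotically that of estimating a univariate Lipschitz function at an endpoint in white noise. A polynomial time smoother, which needs no knowledge of the graphon family, attains the minimax rate with an explicit constant, and no low-degree polynomial estimator has a smaller one. The two constants agree if and only if the minimal piece length is $o(n^{-1/3})$. For Lipschitz graphons they differ by a factor between 1.88 and 2.37.

## 1. Introduction

Consider an undirected network on $n$ nodes with adjacency matrix $A$. In the graphon model the nodes carry independent, unobserved positions $\xi_i\sim\mathrm{Uniform}[0,1]$. Given the positions, the entries $A_{ij}$, $i\le j$, are independent Bernoulli variables with means $P_{ij}=f(\xi_i,\xi_j)$, where $f$ is symmetric. An estimate of $P$ that is to serve every node should be accurate in every row, which leads to the loss
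$$d_{2,\infty}^2(\hat P,P)=\max_i n^{-1}\|\hat P_{i\cdot}-P_{i\cdot}\|^2 .$$

Most of the theory concerns the average of the row errors. For Lipschitz graphons its minimax rate is $\log n/n$ (Gao et al., 2015; Klopp et al., 2017). Singular value thresholding (Chatterjee, 2015) attains $n^{-2/3}$ (Xu, 2018), and Luo & Gao (2024) showed that low-degree polynomials cannot reach the minimax rate. These results do not control the worst row.

The closest work to ours is Zhang et al. (2017). For graphons that are $L$-Lipschitz on pieces of length at least $\delta\gg(\log n/n)^{1/2}$, their main theorem gives $d_{2,\infty}^2=O\{(\log n/n)^{1/2}\}$ for neighborhood smoothing. The method has since been adapted to entrywise loss (Eldridge et al., 2016) and to time-varying networks (Lee et al., 2026). The faster rates that we know of for such smoothers need further assumptions. Guo et al. (2026) iterate the smoother under a gap between neighbors and non-neighbors. Aalipur & Kilby (2026) obtain a conditional mean squared error of order $n^{-2/3}$ for individual entries, under quantitative identifiability and separation of a fixed number of pieces.

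Here we add no assumptions on the graphon, and we relax the condition on $\delta$ to $\delta\gg\log n/n$. We find the minimax risk up to a factor $1+o(1)$. It has order $n^{-2/3}+(n\delta)^{-1}$, and its constant is that of a classical problem of estimating a linear functional (Donoho & Liu, 1991). We also construct a polynomial time estimator whose error is governed by the corresponding optimal recovery problem (Donoho, 1994). Its squared error is at most about $(3L/4n)^{2/3}$ for long pieces and $1/(4n\delta)$ for short ones. Finally, we prove that low-degree polynomials cannot improve these constants.

## 2. The projected smoothing estimator and its error

### 2.1. Smoothing after projection

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $A_{iJ}$ is row $i$ restricted to the columns in $J$. Given vectors $(y_i)_{i\in I}$ and neighborhoods $\mathcal N_i\subset I$ of size $s$, the smoothed vectors are
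$$\hat\mu_i=s^{-1}\sum_{i'\in\mathcal N_i}y_{i'}.\tag{1}$$
The noise in a full row makes neighbors hard to recognize, so we first reduce the dimension. As in McSherry (2001), the projection is learned on one part of the network and applied to another.

Fix $\eta\in(0,1/10]$. A *split* puts each node in $I$ independently with probability $\eta$, and in $J$ otherwise. From $A_{JJ}$ we compute an orthogonal projection $\Pi$ on $\mathbb R^J$, described below. We then apply (1) to $y_i=\Pi A_{iJ}$, $i\in I$, with $s=\lceil\log n\rceil$.

Repeat this for $n$ independent splits. The estimator $\hat P_{ij}$ is the average of $\hat\mu_{ij}$ over the splits with $i\in I$ and $j\in J$, truncated to $[0,1]$. It is zero if there is no such split.

### 2.2. Selecting the neighborhoods and the projection

Let $\mathcal N_i$ consist of the $s$ indices $i'\ne i$ with the smallest values of
$$\tilde d(i,i')=\max_{k,l\in I\setminus\{i,i'\}}\frac{|\langle y_i-y_{i'},\,y_k-y_l\rangle|}{\|y_k-y_l\|},\qquad 0/0=0.\tag{2}$$
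Comparing two rows through their inner products with other rows is the idea of Zhang et al. (2017). Using normalized differences lets the comparison benefit from the reduced dimension.

To obtain a sharp constant, we equalize the noise variances before computing $\Pi$. Smooth the rows of $A_{JJ}$ by (1) and (2), with $s=\lceil\log n\rceil$, and call the result $\tilde P$. By linear programming, find a symmetric matrix $Q$ with entries in $[0,1]$ that minimizes $\max_i\sum_j|Q_{ij}-\tilde P_{ij}|$. Let $\Xi$ be a symmetric matrix of independent random signs, let $N=|J|$, and set
$$\tilde A=2N^{-1/2}\{A_{JJ}+(Q-1/2)\circ\Xi\},\tag{3}$$
where the subtraction and the product $\circ$ are entrywise. Then $\Pi$ projects onto the eigenvectors of $\tilde A$ whose eigenvalues exceed $2+\eta^2/2$ in absolute value. The whole procedure runs in polynomial time and uses neither $L$ nor $\delta$.

### 2.3. Error bounds and optimality

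**Definition 1.** The family $\mathcal F_{\delta;L}$ consists of the symmetric functions $f:[0,1]^2\to[0,1]$ for which $[0,1]$ can be partitioned into intervals of length at least $\delta$, called pieces, such that $|f(u,v)-f(u',v)|\le L|u-u'|$ for all $v$ whenever $u$ and $u'$ lie in the same piece.

Two functions of $T>0$ describe the results. The first, $\rho(T)$, is the minimax mean squared error for estimating $\gamma(0)$ over all 1-Lipschitz functions $\gamma$ in the white noise model
$$dY(t)=\gamma(t)\,dt+dW(t),\qquad 0\le t\le T.\tag{4}$$
The second, $\omega(T)$, solves $\int_0^T(\omega-t)_+^2dt=1$, so that
$$\omega(T)=\begin{cases}T/2+(1/T-T^2/12)^{1/2},&T<3^{1/3},\\ 3^{1/3},&T\ge 3^{1/3}.\end{cases}$$
Put
$$h=(4nL^2)^{-1/3},\qquad \omega_n=Lh\,\omega(\delta/h),\qquad R_n=(Lh)^2\rho(\delta/h).$$

**Theorem 1.** *Let $L>0$ be fixed, and let $\delta=\delta(n)\le1$ satisfy $n\delta/\log n\to\infty$. For every $c>0$ and all large $n$, the estimator of Section 2.1 satisfies*
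$$\sup_{f\in\mathcal F_{\delta;L}}\mathrm{pr}\{d_{2,\infty}(\hat P,P)>(1+5\eta)\,\omega_n\}\le n^{-c}.$$

Since $\omega_n^2\asymp n^{-2/3}+(n\delta)^{-1}$, this improves the order of the bound of Zhang et al. (2017) for every $\delta$ that they allow. The next result identifies the minimax risk.

**Theorem 2.** *Under the conditions of Theorem 1, with the infimum over all estimators,*
$$\inf_{\check P}\sup_{f\in\mathcal F_{\delta;L}}E\,d^2_{2,\infty}(\check P,P)=\{1+o(1)\}R_n .$$

In general our proof attains $R_n$ by exhaustive search. Low-degree polynomials, a standard proxy for efficient algorithms (Schramm & Wein, 2022), cannot go below $\omega_n^2$.

**Theorem 3.** *Under the conditions of Theorem 1, if every entry of $\check P$ is a polynomial of degree at most $n^{1/50}$ in the entries of $A$, then*
$$\sup_{f\in\mathcal F_{\delta;L}}E\,d^2_{2,\infty}(\check P,P)\ge\{1-o(1)\}\,\omega_n^2 .$$

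The two constants compare as follows.

**Proposition 1.** *The function $\rho$ is continuous and non-increasing, and $1/T\le\rho(T)<\omega(T)^2$. Its limit satisfies $0.8\,(4/3)^{1/3}\le\rho(\infty)\le(4/3)^{1/3}$.*

Since $T\omega(T)^2\to1$ as $T\to0$, we obtain the following.

**Corollary 1.** *If $n^{1/3}\delta\to0$, then $R_n\sim\omega_n^2\sim1/(4n\delta)$, so the minimax constant can be approached arbitrarily closely in polynomial time. If $\liminf n^{1/3}\delta>0$, then $\liminf\omega_n^2/R_n>1$. If $n^{1/3}\delta\to\infty$, then*
$$R_n\sim\rho(\infty)\Big(\frac{L}{4n}\Big)^{2/3},\qquad \omega_n^2\sim\Big(\frac{3L}{4n}\Big)^{2/3},\qquad 1.88<\lim\frac{\omega_n^2}{R_n}<2.37 .$$

Zhang et al. (2017) state a lower bound of order $(n\log n)^{-1/2}$. Their proof lets $\delta$ approach $(\log n/n)^{1/2}$, where Corollary 1 gives the same order. By Theorem 1, that bound does not extend to $\delta\gg(\log n/n)^{1/2}$.

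## 3. Discussion

The risk $R_n$ corresponds to smoothing a single column with the row positions known. Pooling the columns therefore makes up for the missing row positions, even at the level of constants. The larger quantity $\omega_n^2$ is the squared height of a local feature at the spectral detection threshold of Baik et al. (2005).

The results have limits. Theorem 3 concerns polynomials, so it is evidence of hardness rather than a bound for all polynomial time algorithms, and our estimator is not itself a low-degree polynomial. We know no closed form for $\rho$. The remainder terms decay slowly, and we make no claim about performance at moderate $n$.

## 4. Proofs

Write $e=A-P$ and $m=\min(n\delta,n^{2/3})$. Then
$$\omega_n^2\asymp1/m,\qquad \int_0^\delta(\omega_n-Lt)_+^2dt=1/(4n).$$
"With high probability" means with probability at least $1-n^{-c}$ for any prescribed $c$ and all large $n$, uniformly in $f$. Polynomially many such events may be intersected. A random quantity is $o(1)$ with high probability if it is below each fixed positive number with high probability. Constants $C$ may depend on $c$ and on other fixed parameters.

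Besides the classical inequalities for sums and empirical distribution functions, we use three results.

* **Talagrand (1996).** A convex 1-Lipschitz function of independent, uniformly bounded variables differs from its median by more than $t$ with probability at most $4\exp(-t^2/C)$.
* **Latała (2005).** If $B$ and the random sign matrix $\Xi$ are symmetric, then $E\|B\circ\Xi\|\le C\{\max_i\|B_{i\cdot}\|+(\sum_{ij}B_{ij}^4)^{1/4}\}$. This is his theorem applied to the two triangles.
* **Bloemendal et al. (2014, Theorem 2.15 and (2.33)).** Let $H$ be symmetric and $N\times N$, with $N^{1/2}H_{ij}$, $i\le j$, independent, centered, uniformly bounded and of variance one. With high probability, $\|H\|\le2+o(1)$. Moreover, for fixed $z\ge4$ and uniformly in the deterministic unit vector $x$, with high probability $x^\top(z-H)^{-1}x=\int(z-\lambda)^{-1}d\sigma(\lambda)+o(1)$, where $\sigma$ is the semicircle law.

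We also need two elementary facts. First, let $G$ be a set of at least $n/C$ nodes chosen independently of the positions, and let $\log n\le s=o(n\delta)$. By Chernoff's inequality, with high probability every node has $s$ other nodes of $G$ in its piece within distance $Cs/n$. Hence
$$\text{each } i \text{ has at least } s \text{ nodes } k\in G\setminus\{i\}\text{ with }\|P_{k\cdot}-P_{i\cdot}\|\le Csn^{-1/2}.\tag{5}$$

Second, let $z=x+p+r$, where $\|p\|\le\beta$, $\|r\|\le\nu$, $|\langle x,r\rangle|\le\beta\|x\|$ and $\langle x,z\rangle\le\beta\|z\|$. Then $\|x\|^2-2\beta\|x\|\le\beta(\|x\|+\beta+\nu)$, so
$$\|x\|^2\le C(\beta^2+\beta\nu).\tag{6}$$

### Proof of Theorem 1

The first lemma is a deterministic bound for the smoother.

**Lemma 1.** *Let $y_i=\mu_i+\varepsilon_i$, $s\ge2$ and $\beta\le\nu$. Suppose that for every $i$:*

1. *at least $s$ indices $k\neq i$ satisfy $\|\mu_k-\mu_i\|\le\beta$;*
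2. *$\|\varepsilon_i\|\le\nu$;*
3. *$|\langle\varepsilon_i,z\rangle|\le\beta\|z\|$ for $z=\mu_k-\mu_l$ with any $k,l$, and for $z=y_k-y_l$ and $z=\varepsilon_k$ with $k,l\ne i$.*

*Then the smoother defined by (1) and (2) satisfies $\max_i\|\hat\mu_i-\mu_i\|^2\le C(\beta\nu+\nu^2/s)$.*

*Proof.* The indices in condition 1 have $\tilde d(i,k)\le3\beta$. Hence $\tilde d(i,i')\le3\beta$ for all $i'\in\mathcal N_i$.

For such an $i'$, choose $k,l\notin\{i,i'\}$ with $\|\mu_k-\mu_i\|\le\beta$ and $\|\mu_l-\mu_{i'}\|\le\beta$. Put $x=\mu_i-\mu_{i'}$, $z=y_k-y_l$ and $r=\varepsilon_k-\varepsilon_l$. Then $\langle x,z\rangle\le5\beta\|z\|$, and (6), with $5\beta$ and $2\nu$ in place of $\beta$ and $\nu$, gives $\|x\|^2\le C\beta\nu$. Finally, expanding the square gives $\|s^{-1}\sum_{i'\in\mathcal N_i}\varepsilon_{i'}\|^2\le\nu^2/s+\beta\nu$. ∎

The second lemma bounds the signal that the projection discards. For a fixed number of bounded spikes, it reflects the eigenvector overlap formula of Benaych-Georges & Nadakuditi (2011); see Huang (2018) for perturbations of growing rank. We need an operator norm statement with no restriction on the size of the spikes.

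**Lemma 2.** *Let $\tilde A=X+H+\Delta$, where $H$ is as above and $X$ is deterministic, symmetric and of rank $r=o(N)$. Let $\Delta$ be symmetric, possibly dependent on $H$, with $\|\Delta\|=o(1)$ with high probability. Define $\Pi$ as in Section 2.2, and let $\Pi^\perp$ be the complementary projection. With high probability, $\operatorname{rank}\Pi\le r$ and $\|\Pi^\perp X\|\le1+3\eta/2$.*

*Proof.* With high probability $\|H+\Delta\|\le2+\eta^2/2$. Weyl's inequality then gives the rank bound, and $\|\Pi^\perp X\|\le\|\Pi^\perp\tilde A\|+\|H+\Delta\|\le5$.

Write $X=U\Lambda U^\top$, where $\Lambda$ is diagonal and $U$ has $r$ orthonormal columns. Let $q_{-1}=0$, $q_0=1$ and $q_{t+1}(\lambda)=\lambda q_t(\lambda)-q_{t-1}(\lambda)$. These are the orthonormal polynomials of $\sigma$. Put $U_t=q_t(H)U$. We claim that for fixed $t,t'\ge0$, with high probability,
$$\|U_t^\top U_{t'}-1(t=t')\,\mathrm{Id}\|=o(1).\tag{7}$$

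Fix $z\ge4$ and a unit vector $x$. The function $H\mapsto\max_{\|y\|\le1}\{2x^\top y-y^\top(z-H)y\}$ is convex and 1-Lipschitz in the Frobenius norm. It equals $x^\top(z-H)^{-1}x$ when $\|H\|\le3$, so its median tends to $\int(z-\lambda)^{-1}d\sigma$. By Talagrand's inequality, a deviation of size $\epsilon$ has probability at most $4\exp(-N\epsilon^2/C)$. A union bound over a $1/4$-net of the unit sphere in the range of $U$, of size $9^r=\exp\{o(N)\}$, gives
$$\Big\|U^\top\phi(H)U-\mathrm{Id}\int\phi\,d\sigma\Big\|=o(1)$$
for $\phi(\lambda)=(z-\lambda)^{-1}$. Expanding in $1/z$ shows that the closed span of these functions in $C[-3,3]$ contains every polynomial. This proves (7).

Let $\Theta$ be the block of $\Lambda$ with eigenvalues $|\lambda|>1+\eta$, and let $V_t$ consist of the corresponding columns of $U_t$. For a fixed integer $M\ge1$, put
$$V=\sum_{t=0}^MV_t\Theta^{1-t},\qquad G=\Theta+\Theta^{-1}.$$
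Since $HV_t=V_{t+1}+V_{t-1}$ and $XV_0=V_0\Theta$,
$$\tilde AV-VG=V_{M+1}\Theta^{1-M}-V_M\Theta^{-M}+XU\sum_{t=1}^MU^\top V_t\Theta^{1-t}+\Delta V.$$
We have $\|G^{-1}\|\le1/2$, $\|VG^{-1}\|=O(1)$ and $\|\Pi^\perp X\|\le5$. Thus (7) implies
$$\|\Pi^\perp(\tilde AV-VG)G^{-1}\|\le(1+\eta)^{1-M}+o(1).$$
Now
$$\Pi^\perp V=(\Pi^\perp\tilde A)(\Pi^\perp V)G^{-1}-\Pi^\perp(\tilde AV-VG)G^{-1},$$
and
$$\|\Pi^\perp\tilde A\|\,\|G^{-1}\|\le\frac{2+\eta^2/2}{2+\eta^2/(1+\eta)}<1.$$
Choosing $M=M(\eta)$ large therefore gives $\|\Pi^\perp V\|\le\eta/4$.

Finally,
$$X-V(\mathrm{Id}-\Theta^{-2})V_0^\top=\sum_{t=0}^MU_tD_tU^\top$$
for diagonal matrices $D_t$. At an eigenvalue with $|\lambda|\le1+\eta$, their entries are $\lambda,0,\dots,0$. At any other eigenvalue the entries are $\lambda^{-1}$ for $t=0$ and $-(1-\lambda^{-2})\lambda^{1-t}$ for $t\ge1$, and their squares sum to at most $\lambda^{-2}+(1-\lambda^{-2})=1$. By (7), the right side has norm at most $1+\eta+o(1)$. Hence $\|\Pi^\perp X\|\le1+5\eta/4+o(1)$. ∎

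We now prove the theorem. Condition on a split with $N=\{1-\eta+o(1)\}n$. For $i\in I$, let $J_i$ be the set of nodes of $J$ in the piece containing $\xi_i$. With high probability,
$$\sum_{k\in J_i}(\omega_n-L|\xi_k-\xi_i|)_+^2\ge\{1-\eta-o(1)\}/4.\tag{8}$$
Indeed, given $\xi_i$, this is a sum over $k\in J$ of independent terms bounded by $\omega_n^2=o(1/\log n)$. Its mean is at least $N\int_0^\delta(\omega_n-Lt)_+^2dt=N/(4n)$, because the piece has length at least $\delta$. Chernoff's inequality gives (8).

Condition also on positions satisfying (8), and (5) for $G=I$ and $G=J$. All statements below hold with high probability.

*The preliminary estimate.* Lemma 1 applies to the rows of $A_{JJ}$ with $\beta=C(\log n)^{1/2}$ and $\nu=n^{1/2}$. Condition 3 follows from Hoeffding's inequality: all but two entries of row $i$ are independent of rows $k$ and $l$, and those two contribute at most $2\|z\|$.

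Hence every row of $\tilde P-P_{JJ}$ has $\ell_1$ norm $o(n)$. The same holds for $Q-P_{JJ}$, because $P_{JJ}$ is feasible in the linear program. The entries of $Q-P_{JJ}$ are bounded by one, so the inequalities of Latała and Talagrand give $\|(Q-P_{JJ})\circ\Xi\|=o(n^{1/2})$.

*The projection.* Let $r=\lceil(n/m)(\log n)^{1/2}\rceil$, so that $1/\delta\le r=o(n)$. Divide the pieces into at most $2r$ cells of length at most $1/r$. Replacing each row position by a fixed point of its cell approximates $P_{JJ}$ by a matrix of rank at most $2r$, with Frobenius error at most $LN/r$. The $(3r+1)$th singular value of $P_{JJ}$ is therefore at most $LNr^{-3/2}=o(n^{1/2})$.

Let $X$ keep the $3r$ eigenvalues of $2N^{-1/2}P_{JJ}$ that are largest in absolute value, and put
$$H=2N^{-1/2}\{e_{JJ}+(P_{JJ}-1/2)\circ\Xi\}.$$
The entries of $N^{1/2}H$ have variance $4P_{ij}(1-P_{ij})+(2P_{ij}-1)^2=1$. Thus Lemma 2 applies to (3), and
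$$\operatorname{rank}\Pi\le3r,\qquad\|P_{JJ}\Pi^\perp\|\le(1+2\eta)N^{1/2}/2.\tag{9}$$

*The bias of one row.* Fix $i\in I$, put $a=N^{-1/2}\|\Pi^\perp P_{iJ}\|$, and suppose $a>\omega_n$. Let $w$ be the unit vector along $\Pi^\perp P_{iJ}$, and define
$$g(u)=N^{-1/2}\sum_{j\in J}f(u,\xi_j)w_j.$$
This function is $L$-Lipschitz on each piece, and $g(\xi_i)=a$. Hence $g(\xi_k)\ge(a/\omega_n)(\omega_n-L|\xi_k-\xi_i|)$ for $k\in J_i$. By (8) and (9),
$$\frac{a^2}{\omega_n^2}\cdot\frac{1-\eta-o(1)}4\le\sum_{k\in J}g(\xi_k)^2=\frac{\|P_{JJ}w\|^2}{N}\le\frac{(1+2\eta)^2}4.$$
So in all cases $a\le(1+4\eta)\omega_n$.

*The smoothing error.* The vectors $e_{iJ}$, $i\in I$, are independent of each other and of $\Pi$. Since $E\|\Pi e_{iJ}\|^2\le\operatorname{rank}\Pi$ given $\Pi$, Talagrand's inequality gives $\|\Pi e_{iJ}\|\le Cr^{1/2}$. Lemma 1 applies with $\mu_i=\Pi P_{iJ}$, $\beta=C(\log n)^{1/2}$ and $\nu=Cr^{1/2}$. As $n/m\ge n^{1/3}$,
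$$\|\hat\mu_i-\Pi P_{iJ}\|^2\le C\{(r\log n)^{1/2}+r/\log n\}=o(n/m).$$
Together with the bias bound, this gives $\|\hat\mu_i-P_{iJ}\|^2\le\{1+4\eta+o(1)\}^2(1-\eta)n\omega_n^2$.

*Averaging.* Each node $i$ lies in $I$ in $\{\eta+o(1)\}n$ splits. Each pair $i\ne j$ has $i\in I$ and $j\in J$ in $\{\eta(1-\eta)+o(1)\}n$ splits. By Jensen's inequality,
$$\sum_{j\ne i}(\hat P_{ij}-P_{ij})^2\le\{1+4\eta+o(1)\}^2n\omega_n^2 .$$
The diagonal entry adds at most $1=o(n\omega_n^2)$. ∎

### Proof of Proposition 1

Monotonicity is clear. For $c\ge1$, the process $c^{1/2}Y(t/c)$ follows (4) with the 1-Lipschitz drift $c^{-1/2}\gamma(t/c)$. Thus $\rho(T)\le\rho(T/c)\le c\rho(T)$, which proves continuity. Restricting to constant functions gives $\rho(T)\ge1/T$.

Let $\omega=\omega(T)$ and $b=\int_0^T(\omega-t)_+dt$. The estimator $b^{-1}\int_0^T(\omega-t)_+dY$ has standard deviation $1/b$ and maximal bias $\omega-1/b>0$. Its risk is therefore less than $\omega^2$.

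For the limit, let $a=6^{1/3}\le T$. The kernel $2a^{-2}(a-t)_+$ has maximal risk $a^2/9+4/(3a)=(4/3)^{1/3}$. The subfamily $\gamma(t)=\theta(a-t)_+$, $|\theta|\le1$, is a bounded normal mean problem, whose linear minimax risk for $\gamma(0)$ is $a^2/3=(4/3)^{1/3}$. In such a problem the linear minimax risk is at most $1.25$ times the minimax risk (Donoho et al., 1990). ∎

### Proof of Theorem 2

We start with facts about model (4). For an integer $q$, divide $[0,T]$ into $q$ equal bins. Let $y\in\mathbb R^q$ consist of the increments of $Y$ over the bins, multiplied by $q/T$. Its mean is the vector of bin averages of $\gamma$, and its covariance is $(q/T)\,\mathrm{Id}$. Write $\bar y$ for the average of its coordinates.

**Lemma 3.** *Let $\epsilon>0$.*

1. *For every $T$, some finitely supported prior on 1-Lipschitz functions has Bayes risk at least $\rho(T)-\epsilon$. Some finitely supported prior on constants has Bayes risk at least $1/T-\epsilon$.*
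2. *For some $T$, a finitely supported prior on 1-Lipschitz functions with $\gamma(T)=0$ has Bayes risk at least $\rho(\infty)-\epsilon$.*
3. *For every $T$, there are $q$ and a continuous $\Psi_0$ with $|\Psi_0|\le T$ such that $\Psi(y)=\bar y+\Psi_0(y-\bar y\mathbf 1)$ has maximal risk at most $\rho(T)+\epsilon$.*

*Proof.* For any family of drifts containing zero, the minimax risk is the supremum of the Bayes risks of finitely supported priors. For finite families this is the minimax theorem. The general case follows by the finite intersection property, because the estimators with risk at most $c$ at both $0$ and $\gamma$ form a closed, bounded, convex, hence weakly compact subset of $L^2$ of Wiener measure. This proves part 1.

For part 2, let $\rho_0(T)$ be the minimax risk under the constraint $\gamma(T)=0$. It suffices to show that $\rho(T+1)\le\{1+o(1)\}\rho_0(T)+o(1)$ as $T\to\infty$. Observe (4) on $[0,T+1]$, and put
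$$\zeta=Y(T+1)-Y(T),\qquad\chi(t)=\frac{T-t}{T^{1/2}+T-t}.$$
On the event $|\zeta-\gamma(T)|\le T^{1/2}$, the function $\chi\cdot(\gamma-\zeta)$ vanishes at $T$. It is 1-Lipschitz on $[0,T]$, because $\chi(t)+|\chi'(t)|(T^{1/2}+T-t)=1$. Given $\zeta$, it is the drift of the white noise observation
$$\chi\,(dY-\zeta\,dt)+(1-\chi^2)^{1/2}dW',$$
where $W'$ is an independent Brownian motion. Apply to this observation a nearly minimax estimator $\hat\theta$ for the constrained problem, with $|\hat\theta|\le T$, and report $\zeta+\hat\theta/\chi(0)$. The complement of the event has probability at most $2\exp(-T/C)$ and contributes $o(1)$ to the risk. Since $\chi(0)\to1$, part 2 follows.

For part 3, write $\gamma=\bar\gamma+\gamma^\circ$, where $\bar\gamma$ is the average of $\gamma$. The statistic $\bar y\sim N(\bar\gamma,1/T)$ is independent of the bridge $Y(t)-tY(T)/T$, whose law depends only on $\gamma^\circ$. Let $\rho^\circ$ be the minimax risk for estimating $\gamma^\circ(0)$ from the bridge. Under product priors the Bayes risks add, so $\rho(T)\ge1/T+\rho^\circ$.

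Take a nearly minimax estimator of $\gamma^\circ(0)$ bounded by $T$. By martingale convergence along dyadic partitions and the density of continuous functions, it can be approximated in $L^2$ under $\gamma=0$ by functions $\Psi_0(y-\bar y\mathbf 1)$ of the stated kind. The likelihood ratios of the bridge have second moments at most $\exp(T^3)$, so the risks converge uniformly. ∎

By passing to subsequences, we may assume that $\delta/h\to T_\infty\in[0,\infty]$.

**Lower bound.** Use Lemma 3 to choose $T$, a scale $\ell$, and a prior with weights $\pi_k>0$ on finitely many functions $\gamma_k$, with Bayes risk $\mathcal B$, as follows.

* If $T_\infty=0$, take $T=1$, $\ell=\delta$ and constant $\gamma_k$, with $\mathcal B\ge1-\epsilon$.
* If $0<T_\infty<\infty$, take $T=T_\infty+\epsilon$ and $\ell=h$, with $\mathcal B\ge\rho(T)-\epsilon$.
* If $T_\infty=\infty$, take $\ell=h$ and $\gamma_k(T)=0$, with $\mathcal B\ge\rho(\infty)-\epsilon$.

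Put $a=(4n\ell)^{-1/2}$, which equals $Lh$ when $\ell=h$. By Proposition 1, it suffices to bound the risk below by $a^2\{\mathcal B-o(1)\}$.

Let $g_k(u)=a\gamma_k(u/\ell)1(u<T\ell)$. Since $a\to0$ and $\ell\to0$, there are continuous trapezoids $\psi_k:[0,1]\to[0,1]$ with disjoint supports in $(T\ell,1]$ and slopes at most $L/\max_l\|g_l\|_\infty$, such that $\psi_k=1$ on an interval $B_k$ with $|B_k|\to\pi_k$. Define
$$f(u,v)=\tfrac12+\sum_k\{g_k(u)\psi_k(v)+\psi_k(u)g_k(v)\}.$$
This is $L$-Lipschitz in $u$ on $[0,T\ell)$ and on $[T\ell,1]$. In the first two cases both intervals have length at least $\delta$, and in the third case $f$ is continuous. So $f\in\mathcal F_{\delta;L}$ for large $n$.

Reveal all positions outside $\bigcup_kB_k$. Let $S=\{l:\xi_l<T\ell\}$, and let $i$ be the node with the smallest position, so that $\xi_i/\ell\to0$ in probability. A fraction tending to one of the nodes remain unrevealed. Each such node $j$ has an independent label $k$, defined by $\xi_j\in B_k$, with probabilities $\pi_{k,n}\to\pi_k$. The label affects only the observations $A_{lj}$, $l\in S$, and $P_{ij}=1/2+a\gamma_k(\xi_i/\ell)$.

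The conditional Bayes risk for $P_{ij}$ is therefore
$$a^2E_Z\min_t\sum_k\pi_{k,n}\Lambda_k\{t-\gamma_k(\xi_i/\ell)\}^2,\qquad\Lambda_k=\prod_{l\in S}\{1+2g_k(\xi_l)Z_l\},$$
where the $Z_l$ are independent random signs. In probability, $4\sum_lg_k(\xi_l)g_{k'}(\xi_l)\to\int_0^T\gamma_k\gamma_{k'}$. By a Taylor expansion and Lindeberg's theorem, the $\log\Lambda_k$ converge jointly in law to $\int\gamma_kdW-\frac12\int\gamma_k^2$, the log likelihood ratios in (4). Fatou's lemma now bounds the expected error in row $i$ below by $a^2\{\mathcal B-o(1)\}$.

**Upper bound.** If $T_\infty=0$, then $R_n\sim\omega_n^2$, and Theorem 1 with $\eta$ arbitrarily small gives the result. Otherwise, fix a finite $T\in(0,T_\infty)$ and $\epsilon>0$. We construct an estimator whose loss is at most $(Lh)^2\{\rho(T)+5\epsilon\}$ with high probability. Truncating it to $[0,1]$ and letting $T\uparrow T_\infty$ and $\epsilon\downarrow0$ then proves the theorem.

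Fix a row $i$, and divide the other nodes into $\lceil\log n\rceil$ groups of nearly equal size. For each group $J$ we estimate $P_{iJ}$ from the rows in $I\cup\{i\}$, where $I$ is now the complement of $J\cup\{i\}$. These rows, restricted to $J$, have independent entries given the positions. We write them as $A_k$, and write $\bar A_S$, $\bar P_S$ and $\bar e_S$ for averages over $k\in S$.

Divide $I$ into halves $I_1$ and $I_2$, and put
$$s=\lceil n^{5/8}\rceil,\qquad b=n^{1/8}\log n.$$
Condition on positions for which (5) holds for both halves, with sizes $s$ and $\lceil n^{1/2}\rceil$, and for which every interval $B\subset[0,1]$ contains $|I||B|+O\{(n\log n)^{1/2}\}$ positions from $I$. These events have high probability. For a unit vector $w$ independent of the rows in an $s$-set $S$, Hoeffding's inequality gives
$$\mathrm{pr}(|\langle\bar e_S,w\rangle|>t)\le2\exp(-2st^2).\tag{10}$$

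The plan is to find $s$ rows whose average can stand in for row $i$, and then use that average to validate all possible neighborhoods. The next lemma does the first part. It combines Maurey's sampling argument (Pisier, 1981) with minimum distance selection in the manner of Yatracos (1985).

**Lemma 4.** *There is a data-dependent $s$-set $S_0\subset I_1$ such that, with high probability, $\|\bar P_{S_0}-P_i\|^2\le Cn^{5/16}\log n$.*

*Proof.* Smooth the rows in $I_1$ with neighborhood size $\lceil n^{1/2}\rceil$. By Lemma 1, each squared row error is at most $C(n\log n)^{1/2}$. Let $\mathcal S$ be the family of $s$-subsets of $I_1$ whose smoothed rows have diameter at most $n^{1/4}(\log n)^{1/2}$. The true rows of any $S\in\mathcal S$ have diameter at most twice this. By (5), $\mathcal S$ contains a set $S^*$ with $\|\bar P_{S^*}-P_i\|\le b$.

Let $\mathcal W$ consist of the normalized vectors $\bar A_U-\bar A_{U'}$, over all $s$-sets $U,U'\subset I_2$, with zero vectors left as zero. Define the seminorm $|x|_*=\max_{w\in\mathcal W}|\langle x,w\rangle|\le\|x\|$. By (10), Talagrand's inequality and a union bound over at most $n^{3s}$ choices, all $s$-sets $S\subset I_1$ and $U\subset I_2$ satisfy
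$$|\bar e_S|_*\le b/8,\qquad|\langle\bar e_U,\bar P_S-P_i\rangle|\le b\|\bar P_S-P_i\|,\qquad\|\bar e_U\|\le C(n/s)^{1/2}.\tag{11}$$

Choose a maximal subfamily $\mathcal S_0\subset\mathcal S$ whose distinct members satisfy $|\bar A_S-\bar A_{S'}|_*>b$. By (11), they also satisfy $\|\bar P_S-\bar P_{S'}\|>b/2$. An average of $t$ true rows sampled with replacement from $S\in\mathcal S$ has mean squared distance at most $4n^{1/2}\log n/t$ from $\bar P_S$. For $t=\lceil64n^{1/4}/\log n\rceil$, some such average is within $b/4$ of $\bar P_S$. Distinct members of $\mathcal S_0$ need distinct averages, so $\log|\mathcal S_0|\le t\log n\le Cn^{1/4}$.

For each pair $S,S'\in\mathcal S_0$, choose a vector of $\mathcal W$ attaining $|\bar A_S-\bar A_{S'}|_*$, and call this collection $\mathcal W_0$. It does not depend on row $i$, so $\max_{w\in\mathcal W_0}|\langle e_i,w\rangle|\le b$ with high probability. Let $S_0$ minimize
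$$\max_{w\in\mathcal W_0}|\langle A_i-\bar A_S,w\rangle|\quad\text{over }S\in\mathcal S_0.$$

By maximality, some $S'\in\mathcal S_0$ has $|\bar A_{S'}-\bar A_{S^*}|_*\le b$, and hence $|\bar A_{S'}-P_i|_*\le3b$. The criterion is thus at most $4b$ at $S'$, and so also at $S_0$. Using the vector chosen for this pair gives $|\bar A_{S_0}-\bar A_{S'}|_*\le8b$. Therefore $x=\bar P_{S_0}-P_i$ satisfies $|x|_*\le12b$.

By (5) and greedy matching, there are $s$-sets $U,U'\subset I_2$ with $\|\bar P_U-\bar P_{S_0}\|\le b$ and $\|\bar P_{U'}-P_i\|\le b$. Apply (6) with $z=\bar A_U-\bar A_{U'}$ and $r=\bar e_U-\bar e_{U'}$, using (11). This gives $\|x\|^2\le C\{b^2+b(n/s)^{1/2}\}$, as required. ∎

Take $q$ and $\Psi$ from Lemma 3. A *candidate* is a list $\tau=(S_1,\dots,S_q)$ of disjoint nonempty subsets of $I$ with total size at most $2Tnh$. It defines a vector $\hat\theta_\tau\in\mathbb R^J$ by
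$$\hat\theta_{\tau j}=Lh\,E_Z\Psi\{y_j+(2\bar A_{S_1j}-1)Z\},\qquad y_j=(Lh)^{-1}(\bar A_{S_1j},\dots,\bar A_{S_qj}),$$
where $Z\sim N\{0,(q/T)\,\mathrm{Id}\}$. We estimate $P_i$ by $\hat\theta_{\hat\tau}$, where $\hat\tau$ minimizes $\|\hat\theta_\tau-\bar A_{S_0}\|$ over the candidates disjoint from $S_0$.

There are at most $\exp(Cn^{2/3}\log n)$ pairs consisting of an $s$-set $S$ and a candidate $\tau$ disjoint from it. By (10), with high probability all of them satisfy
$$|\langle\bar e_S,\hat\theta_\tau-\bar P_S\rangle|\le\kappa\|\hat\theta_\tau-\bar P_S\|,\qquad\kappa^2=Cn^{2/3}\log n/s.$$
Expanding the squared criterion gives $\|\hat\theta_{\hat\tau}-\bar P_{S_0}\|\le\|\hat\theta_\tau-\bar P_{S_0}\|+2\kappa$. Since $|J|h^2\asymp n^{1/3}/\log n$, Lemma 4 yields
$$\|\hat\theta_{\hat\tau}-P_i\|\le\|\hat\theta_\tau-P_i\|+o(|J|^{1/2}h)\tag{12}$$
for every candidate $\tau$ disjoint from $S_0$.

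It remains to exhibit a good candidate. As $Th<\delta$, there is $\alpha\in[0,1]$ such that $[\xi_i-\alpha Th,\ \xi_i+(1-\alpha)Th]$ lies in one piece. Let $B_k$ be the set of points $\xi_i-\alpha ht$ and $\xi_i+(1-\alpha)ht$, with $t$ in the $k$th half-open bin of $[0,T]$ and the point $\xi_i$ omitted. For a fixed $s$-set $S$, define $\tau(S)$ by
$$S_k=\{l\in I\setminus S:\xi_l\in B_k\}.$$
Every subinterval $B$ of the window contains $n|B|+o(nh)$ positions from $I\setminus S$. In particular, $|S_k|\sim nhT/q$.

Fix $j\in J$, and put $p=P_{ij}$, $y'=y_j-(Lh)^{-1}p\mathbf 1$ and
$$\gamma(t)=\frac{\alpha f(\xi_i-\alpha ht,\xi_j)+(1-\alpha)f\{\xi_i+(1-\alpha)ht,\xi_j\}-p}{Lh}.$$
Then $\gamma$ is 1-Lipschitz and $\gamma(0)=0$. By the interval counts, the independent coordinates of $y'$ have means equal to the bin averages of $\gamma$ plus $o(1)$, and variances $4p(1-p)q/T+o(1)$. They are uniformly sub-Gaussian, and their centered summands are $O(n^{-1/3})$.

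Along any sequence of such configurations, pass to a subsequence on which $p$ converges and $\gamma$ converges uniformly. We have $\bar A_{S_1j}-p\to0$ in probability, and $4p(1-p)+(2p-1)^2=1$. By Lindeberg's theorem, $y'+(2\bar A_{S_1j}-1)Z$ converges in law to the binned observation from (4) with the limiting drift. The function $\Psi$ is continuous, translation equivariant and within $T$ of $\bar y$. Jensen's inequality and uniform integrability therefore give, uniformly for large $n$,
$$E(\hat\theta_{\tau(S)j}-P_{ij})^2\le(Lh)^2\{\rho(T)+2\epsilon\}.$$

The squared errors divided by $(Lh)^2$ are independent over $j$ and uniformly sub-exponential. By Bernstein's inequality,
$$\|\hat\theta_{\tau(S)}-P_i\|^2\le|J|(Lh)^2\{\rho(T)+3\epsilon\}$$
except with probability $\exp(-|J|/C)$. Since $s\log n=o(|J|)$, this holds for all $S$ at once, including $S_0$. Insert $\tau(S_0)$ in (12), sum over the groups $J$, and take a union bound over $i$. Estimating the diagonal by zero adds at most $1/n=o(h^2)$ to the loss. ∎

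### Proof of Theorem 3

Again let $\delta/h\to T_\infty$. If $T_\infty=0$, the claim follows from Theorem 2. Assume $T_\infty>0$, so that $\omega_n\asymp n^{-1/3}$, and put $D=\lfloor n^{1/50}\rfloor$. Let
$$b=\min(\delta,\omega_n/L),\qquad g_0(u)=(\omega_n-Lu)1(u<b),\qquad g=g_0-\int_0^1g_0.$$
Then $b\asymp n^{-1/3}$, $|g|\le\omega_n$, $\int g=0$ and $\int g^2\le1/(4n)$.

Choose an $(L/\omega_n)$-Lipschitz function $\psi:[0,1]\to[-1,1]$ that vanishes on $[0,b]$, with $\int\psi=0$ and $\int\psi^2\to1$. Define
$$f(u,v)=\tfrac12+g(u)\psi(v)+\psi(u)g(v).$$
This is $L$-Lipschitz in $u$ on $[0,b)$ and on $[b,1]$, and it can jump only if $b=\delta$. Hence $f\in\mathcal F_{\delta;L}$.

The next lemma uses the cumulant method of Schramm & Wein (2022), which Sohn & Wein (2025) carried to the spectral threshold in the spiked Wigner model.

**Lemma 5.** *Conditionally on $\xi_1=u$, and uniformly in $u$, every polynomial $F(A)$ of degree at most $D$ satisfies $|E\{F\psi(\xi_2)\}|\le o(1)(EF^2)^{1/2}$.*

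*Proof.* Put $Z=2A-1$, $M=2P-1$ and $w_l=(2n^{1/2}g(\xi_l),\psi(\xi_l))^\top$. Then $M_{kl}=n^{-1/2}w_k^\top Kw_l$, where $K$ swaps the two coordinates. We have $\|w_l\|\le B=Cn^{1/6}$. For $l\ne1$, $Ew_l=0$, and $\Sigma=Ew_lw_l^\top$ is diagonal with entries at most one.

For a set $\alpha$ of edges, loops allowed, let $\kappa_\alpha$ be the joint cumulant of $\psi(\xi_2)$ and the variables $M_{kl}$, $kl\in\alpha$. Write $Z^\alpha$ and $M^\alpha$ for products over $\alpha$, and define
$$\Phi=\sum_{|\alpha|\le D}\kappa_\alpha\prod_{kl\in\alpha}\frac{Z_{kl}-M_{kl}}{1-M_{kl}^2}.$$
For $|\beta|\le D$, the recursion between moments and cumulants gives
$$E(\Phi Z^\beta)=\sum_{\alpha\subset\beta}\kappa_\alpha EM^{\beta\setminus\alpha}=E\{\psi(\xi_2)M^\beta\}=E\{\psi(\xi_2)Z^\beta\}.$$
Hence $E\{F\psi(\xi_2)\}=E(F\Phi)$. The terms of $\Phi$ are orthogonal and $D\max M_{kl}^2\to0$, so $E\Phi^2\le2\sum_\alpha\kappa_\alpha^2$. It suffices to show that this sum tends to zero.

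Recall that a cumulant is a sum over partitions $\pi$ of its variables, each contributing $(-1)^{|\pi|-1}(|\pi|-1)!$ times the product of the block expectations. By independence, $\kappa_\alpha=0$ unless $\alpha$ is connected and contains node 2. Since $Ew_l=0$, it also vanishes if a node other than 1 or 2 has degree one.

For the remaining graphs, let $d_l$ denote the degrees, with loops counted twice. Let $v$ be the number of nodes of $\alpha$ other than 1 and 2, let $v_3$ be the number of these with degree at least three, and put $z=|\alpha|-v$. Then
$$d_1+(d_2-1)+\sum_{l\ne1,2}(d_l-2)=2z-1,\tag{13}$$
where the sum is over nodes of $\alpha$. So $1\le z\le D$ and $v_3\le2z-1$.

Call nodes 1 and 2 and these $v_3$ nodes *branch nodes*. The edges decompose into $z+v_3<3z$ *chains*, meaning paths or cycles whose ends are branch nodes and whose interior nodes are not. A block containing only part of a chain has expectation zero. Thus only partitions that keep chains intact contribute, and the absolute values of their coefficients sum to at most $(3z)^{3z}$.

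Integrating out the interior of a chain of length $t$ from $k$ to $l$ gives $n^{-t/2}w_k^\top K(\Sigma K)^{t-1}w_l$, whose absolute value is at most $n^{-t/2}\|w_k\|\|w_l\|$. Also $|\psi(\xi_2)|\le\|w_2\|$, and $E\|w_l\|^d\le2B^{d-2}$ for $d\ge2$ and $l\neq1$. Hölder's inequality combines the moments of a branch node across blocks. By (13),
$$|\kappa_\alpha|\le(3z)^{3z}4^zB^{2z}n^{-|\alpha|/2}.$$

A graph with a given $z$ is specified by $v_3$, by the ends and length of each chain, and by at most $n^v$ choices of labels. Therefore
$$\sum_\alpha\kappa_\alpha^2\le\sum_{z=1}^D2z\{(2z+1)^2D\}^{3z}(3z)^{6z}16^zB^{4z}n^{-z}\le\sum_{z\ge1}(CD^{15}n^{-1/3})^z=o(1).\qquad∎$$

Fix $\epsilon\in(0,1)$. If $\xi_1=u\le\epsilon b$, then $P_{12}=1/2+g(u)\psi(\xi_2)$ and $g(u)\ge\{1-\epsilon-o(1)\}\omega_n$. Apply Lemma 5 to $F=\check P_{12}-1/2$ and minimize over $EF^2$ to obtain
$$E\{(\check P_{12}-P_{12})^2\mid\xi_1=u\}\ge\{(1-\epsilon)^2-o(1)\}\omega_n^2.$$
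The same holds for every pair of distinct nodes. With $S=\{i:\xi_i\le\epsilon b\}$, it follows that
$$E\{|S|\,d_{2,\infty}^2(\check P,P)\}\ge n\epsilon b\,\{(1-\epsilon)^2-o(1)\}\omega_n^2.\tag{14}$$

We may assume that the risk of $\check P$ at $f\equiv1/2$ is at most one, since otherwise there is nothing to prove. By Parseval's identity, the coefficients of $\check P_{ij}-1/2$ in the basis $Z^\alpha$ then have sum of squares at most $n$. Hence $d_{2,\infty}^2(\check P,P)\le n^{2D+3}$ always.

The event $|S|>(1+\epsilon)n\epsilon b$ has probability at most $\exp(-n^{2/3}/C)$, so its contribution to (14) is negligible. Thus
$$E\,d_{2,\infty}^2(\check P,P)\ge\Big\{\frac{(1-\epsilon)^2}{1+\epsilon}-o(1)\Big\}\omega_n^2 .$$
Letting $\epsilon\downarrow0$ proves the theorem. ∎
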